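# Sharp Capacity Scaling of Muon with Signed Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear associative memory with Gaussian embeddings in dimension $d$ and frequencies $p_i\propto i^{-\alpha}$, one Muon step on the population gradient stores about $d^{1+1/(2\alpha)}$ facts. We ask whether averaging is the best way to combine the examples of a minibatch, and show that for capacity it is not. For each $\rho\in[\frac12,1]$, random signed weights drawn independently of the data let one Muon step store a fraction $\rho$ of the top $\widetilde\Theta(d^{1+1/(2\alpha\rho)})$ facts. This exponent is optimal among all measurable functions of $d^{o(1)}$ such weighted gradients. The reason is a conservation law, which we derive from the fluctuation theory of random walks: in logarithmic rank, the area under the recall curve beyond rank $d$ is at most $1/(2\alpha)$. A second gradient evaluation corrects the signs and stores almost all of the top $\widetilde\Theta(d^{1+1/\alpha})$ facts. Under Zipf's law this is the full capacity $\widetilde\Theta(d^2)$.

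## 1 Introduction

Linear associative memory is a model of factual recall in which optimizers can be compared by counting the facts they store. A matrix $W\in\mathbb R^{d\times d}$ must map each of $N$ random inputs $v_i$ to its own output $u_i$, and pair $i$ appears in the data with frequency $p_i\propto i^{-\alpha}$.

Kim, Nichani, Wu, Bietti and Lee [1] proved that one step of Muon [2] recovers the top $\widetilde\Theta(d^{1+1/(2\alpha)})$ items, as does one Newton step. Their rate stops improving at batch size $d^{\alpha+1/2}$, where it reaches its population value. They also argued heuristically that no other function of the gradient does better.

These results concern what the optimizer does after the examples have been averaged. We ask about the averaging itself.

> *Can a different combination of the same examples, chosen without looking at them, store more than the population gradient?*

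Random weights seem only to add noise. However, Muon is limited by the ratio between the coefficients of frequent and rare items, and noise compresses this ratio. If each example gets a random sign, an item seen $n$ times has net weight about $\pm\sqrt n$. This halves the power-law exponent, at the cost of losing the items whose net weight is negative. We determine the exact tradeoff.

**Theorem 1.1** (Informal version of Theorems 4.1, 5.1). *Let $\rho\in[\frac12,1]$. With suitable i.i.d. example weights, one Muon step recovers each of the top $\widetilde\Theta(d^{1+\frac1{2\alpha\rho}})$ items with probability at least $\rho-o(1)$. Conversely, if any function of $d^{o(1)}$ weighted gradients at initialization recovers item $i$ with probability $r_i$, then*
$$\sum_{i>d}\frac{r_i}{i}\le\Big(\frac1{2\alpha}+o(1)\Big)\log d .$$

The softmax can then identify the items with negative net weight.

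**Theorem 1.2** (Informal version of Theorem 5.3). *Two exact gradient evaluations on one randomly signed batch suffice to recover all but a vanishing fraction of the top $\widetilde\Theta(d^{1+\frac1\alpha})$ items.*

The table compares these rates with earlier ones, omitting logarithms.

| Update | Evaluations | Top items | Fraction recovered |
|---|---|---|---|
| SGD [1] | 1 | $d^{1/(2\alpha)}$ | $1$ |
| Muon or Newton [1] | 1 | $d^{1+1/(2\alpha)}$ | $1$ |
| Signed Muon | 1 | $d^{1+1/(2\alpha\rho)}$ | $\rho$ |
| Muon, thresholded approximation [1] | 2 | $d^{1+1/\alpha-1/(4\alpha^2)}$ | $1$ |
| Sign-corrected Muon | 2 | $d^{1+1/\alpha}$ | $1-o(1)$ |

We draw three conclusions.

1. **Subtracting gradients stores more than averaging them.** The case $\rho=\frac12$ is essentially the difference of two half-batch gradients. It gains a factor $d^{1/(2\alpha)}$ over every function of the population gradient, and raises the critical batch size to $d^{\alpha+1}$.
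2. **Muon's exponent is a conserved area.** Weights can spread recall over more scales of rank, but cannot increase its integral. As a result, plain averaging has the optimal one-step *loss* exponent.
3. **A second evaluation turns the extra capacity into lower loss.** For $1<\alpha\le2$ it reaches loss $\widetilde O(d^{1/\alpha-\alpha})$, polynomially below the two-step rate of [1].

Section 3 defines the model. Section 4 treats one signed step, and Section 5 gives the converse and the sign correction. Complete proofs are in Appendices A–C.

## 2 Related Work

**Associative memory.** A $d\times d$ memory can hold $\widetilde\Theta(d^2)$ random associations [4], and sharp thresholds are given in [5, 6]. Cabannes, Dohmatob and Bietti [3] studied outer-product memories whose coefficients are powers of $p_i$. Those schemes use the item frequencies, whereas our weights do not even depend on which examples are repeats. The closest work is [1], whose model and stabilized Muon map we adopt.

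**Muon and gradient noise.** Li et al. [7] and Chen et al. [8] analyze Muon with orthogonal embeddings, where at most $d$ items fit. The latter study sampling noise in the averaged gradient, and predict a square-root dependence of the convergence rate on frequency under label noise. Random example weights, possibly negative, were used in [9] to imitate the noise of SGD.

**Sketching and fluctuation theory.** Random signs and stable multipliers are classical tools for estimating frequency moments [10, 11], and Pettie and Wang [12] relate such sketches to Lévy processes. In those linear sketches a multiplier belongs to an item. Here it belongs to an occurrence. Our converse uses the Spitzer–Baxter identity [13], maximum-volume bases [16], the small-ball method [17], and a standard second-moment bound for spiked matrices [18].

## 3 Setting: Weighted Minibatches

**Linear associative memory.** Let $u_i,v_i\sim\mathcal N(0,I_d/d)$, $i\in[N]$, be independent. Let $p_i\propto i^{-\alpha}$ with $\alpha\ge1$ fixed, and assume $d^{2\alpha+2}\le N\le\operatorname{poly}(d)$. This is the setting of [1], extended to include Zipf's law $\alpha=1$. Put
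$$\hat p_W(j\mid i)=\frac{\exp(u_j^\top Wv_i)}{\sum_l\exp(u_l^\top Wv_i)},\qquad L(W)=-\sum_ip_i\log\hat p_W(i\mid i).$$
The matrix $W$ *recovers* item $i$ if $u_i^\top Wv_i>\max_{j\ne i}u_j^\top Wv_i$. The probability of this event is the *recall* $r_i$.

**Weighted gradients.** A batch consists of a Poisson($B$) number of i.i.d. examples $i_b\sim p$. They receive i.i.d. weights $w_b$, independent of the examples and embeddings. The *net weight* of item $i$ is $X_i=\sum_{b:i_b=i}w_b$. The weighted loss $-\sum_bw_b\log\hat p_W(i_b\mid i_b)$ has negative gradient
$$G(W)=\sum_iX_i(u_i-\hat u_i)v_i^\top,\qquad \hat u_i=\sum_j\hat p_W(j\mid i)u_j .$$
At initialization, $G_0:=G(0)=\sum_iX_i(u_i-\bar u)v_i^\top$, where $\bar u=\frac1N\sum_ju_j$.

**Oblivious rules.** Weights $w_b\in\mathbb R^k$ give $k$ gradients $G_0^{(1)},\dots,G_0^{(k)}$, one per coordinate. For example, taking $w_b$ to be a random basis vector splits the batch among $k$ workers. By Poisson splitting, the $X_i$ are independent and $X_i\overset d=X(p_i)$ for a compound Poisson process $X$.

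In the converse we allow $X$ to be any Lévy process in $\mathbb R^k$, possibly depending on $d$. A pure drift coordinate gives the population gradient. An *oblivious rule* is such a process together with a measurable map $W=F(G_0^{(1)},\dots,G_0^{(k)})$.

**Muon.** As in [1], we use $h_\lambda(G)=G(G^\top G+\lambda^2I)^{-1/2}$. Write $h=h_1$, so that $h_\lambda(G)=h(G/\lambda)$.

Throughout, "w.h.p." means with probability $1-o(1)$ as $d\to\infty$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants may depend on $\alpha$, $\rho$ and the exponent bounding $N$.

## 4 One Step of Signed Muon

### 4.1 One-step recovery

Let $n=Bp_d$ be the expected count of item $d$. For $\rho\in(\frac12,1)$, set $\zeta=\frac1{1-\rho}-U^{-\rho}$ with $U$ uniform on $(0,1)$. For $\rho=\frac12$ let $\zeta$ be a uniform sign, and for $\rho=1$ let $\zeta=1$. We use the weights
$$w=\max\{\zeta,-n^\rho\}+n^{\rho-1}.\tag{1}$$

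**Theorem 4.1** (one-step recovery of signed Muon). *Fix $\rho\in[\frac12,1]$ and suppose $n\ge1$. Use the weights (1), and put*
$$\lambda=n^\rho\log d,\qquad K=\min\big\{d^{1+\frac1{2\alpha\rho}},\,B^{\frac1\alpha}\big\}(\log d)^{-7}.$$
*Then $W_1\propto h_\lambda(G_0)$ satisfies*
$$\min_{i\le K}r_i\ge\rho-o(1),\qquad \min_{i\le d/\log d}r_i\ge1-o(1).$$
*Moreover, w.h.p. it recovers at least $(\rho-o(1))K$ of the top $K$ items.*

The case $\rho=1$ is ordinary Muon. For smaller $\rho$, capacity follows the sampling limit $B^{1/\alpha}$ up to $B=\widetilde\Theta(d^{\alpha+1/(2\rho)})$. At $\alpha=1$ and $\rho=\frac12$, a single step stores $\widetilde\Theta(d^2)$ items.

### 4.2 Proof sketch of Theorem 4.1

Call $\theta\in\mathbb R^N$ *admissible* if $\sum_i\min\{1,\theta_i^2\}\le d/4$ and $\|\theta\|\le d^{\alpha+1/2}$.

**Proposition 4.2** (logits for signed coefficients). *Let $\theta$ be admissible and $A=\sum_i\theta_iu_iv_i^\top$. With probability $1-o(1)$, uniformly in $\theta$, there are $\gamma_i\in[c,1]$ such that*
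$$\max_{i,j}\big|u_j^\top h(A)v_i-\mathbf 1_{i=j}\,\gamma_ih(\theta_i)\big|\lesssim\frac{(\log d)^{3/2}}{\sqrt d}.$$
*Here $c>0$ is a constant. The same holds for $A=\sum_i\theta_i(u_i-\bar u)v_i^\top$.*

This extends the signal and interaction estimates of [1] to arbitrary signs. A leave-two-out resolvent identity replaces their perturbative expansion.

So an item is recovered when its net weight is positive and exceeds about $d^{-1/2}$ times the typical net weight at rank $d$. For $i\gg d$ we have $X_i\approx(Bp_i)^\rho S$, where $S$ is $1/\rho$-stable and $\Pr(S>0)=\rho$. The size condition is $(d/i)^{\alpha\rho}\gtrsim d^{-1/2}$, which gives the stated exponent.

## 5 Optimality and Sign Correction

### 5.1 Optimality of signed Muon

**Theorem 5.1** (conservation of recall). *Consider any oblivious rule with $k=d^{o(1)}$.*

1. *The recalls satisfy $\sum_{i>d}r_i/i\le(\frac1{2\alpha}+o(1))\log d$.*
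2. *W.h.p. the rule recovers at most $d^{1+\frac1\alpha+o(1)}$ items.*
3. *If $k=1$ and $X\ge0$, then w.h.p. it recovers at most $d^{1+\frac1{2\alpha}+o(1)}$ items.*

For large $B$, Theorem 4.1 attains equality in part 1 for every $\rho$. Part 3 shows that, with a single gradient, negative weights are necessary for the gain.

**Corollary 5.2.** *Consider any oblivious rule with $k=d^{o(1)}$, and fix $\rho\in(0,1]$. If $\min_{i\le K}r_i\ge\rho-o(1)$, then*
$$K\le d^{\,1+\frac{1}{2\alpha\max\{\rho,1/2\}}+o(1)},$$
*and this exponent is attained. Also, for $\alpha>1$, every such rule has $\mathbb EL(W)\ge d^{(1+\frac1{2\alpha})(1-\alpha)-o(1)}$.*

*Proof.* Part 1 gives $(\rho-o(1))\log(K/d)\le(\frac1{2\alpha}+o(1))\log d$. Part 2 gives $(\rho-o(1))K\le d^{1+1/\alpha+o(1)}$. Attainment is Theorem 4.1.

For the loss, fix $\epsilon\in(0,1)$ and put $K'=d^{1+1/(2\alpha)+\epsilon}$. Part 1 gives $\sum_{i\le K'}(1-r_i)/i\ge1$ for large $d$. In this range $p_i\gtrsim (K')^{1-\alpha}/i$, and an unrecovered item has loss at least $\log2$. ∎

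The loss bound matches [1, Corollary 4.2].

To prove part 1, we show that the top $d^{1+o(1)}$ items supply Gaussian noise that no rule can remove. In this noise, every rule responds almost linearly to the net weight of a rarer item. The signal is therefore bounded by a real Lévy process evaluated at a time proportional to $p_i$. Recovery requires this process to lie between about $d^{-1/2}$ and $1$. In logarithmic time, no Lévy process spends asymptotically longer in that interval than a pure drift does.

### 5.2 Two gradient evaluations

After a step with uniform signs, items with $X_i>0$ are fitted and leave the gradient, while those with $X_i<0$ remain. Thus $G_0-2G(W_1)$ has coefficients close to $|X_i|$. The remaining softmax terms are, to leading order, a known multiple of $W_1$.

**Theorem 5.3** (recovery after sign correction). *Let the weights be uniform signs, and let $1\le B\le d^{\alpha+1}(\log d)^{-10}$. Set*
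$$\lambda=\frac{\sqrt d}{(\log d)^4},\qquad\eta=\frac{\sqrt d}{(\log d)^2},\qquad\mu=\frac1{d^2}\sum_i\mathbb E\big[|X_i|\,\mathbf 1_{|X_i|\le\lambda}\big].$$
*Using the same batch and weights twice, define*
$$W_1=\eta h_\lambda(G_0),\qquad W_2=\eta h_\lambda\big(G_0-2G(W_1)+\mu W_1\big).$$
*Then w.h.p. $W_2$ recovers every item with $X_i\ne0$. In particular, $r_i=1-o(1)$ uniformly over $i\le B^{1/\alpha}(\log d)^{-2}$. If $1<\alpha\le2$, then w.h.p. $L(W_2)=\widetilde O(B^{1/\alpha-1})$.*

The scalar $\mu$ depends only on $d,N,B,\alpha$. At the largest allowed batch size, the theorem covers $\widetilde\Theta(d^{1+1/\alpha})$ items. This exceeds the two-step rate of [1, Theorem 5.4] by a factor $d^{1/(4\alpha^2)}$, and it uses no approximation of the gradient.

## 6 Conclusion

A randomly signed minibatch lets Muon store polynomially more facts than the population gradient does. For one step, the tradeoff between recall and rank is determined exactly at the level of exponents. With a second evaluation the gain comes with almost full recall. We have not proved a converse for two or more sequential evaluations. The analysis also starts from zero with isotropic embeddings, and we make no claim about signed weights in trained networks.

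## References

[1] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.

[4] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. ICLR, 2025.

[5] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189, 2026.

[6] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[7] B. Li, K. Wang, H. Zhong, P. Lu, L. Wang. Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725, 2026.

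[8] X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

[9] J. Wu et al. On the noisy gradient descent that generalizes as SGD. ICML, 2020.

[10] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.

[11] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.

[12] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[13] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[14] J. Bertoin. *Lévy Processes*. Cambridge, 1996.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[16] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

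[17] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[18] A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods. NeurIPS, 2015.

[19] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

## A Proof of Theorem 4.1

W.h.p. all embeddings have norm at most $2$, and $\|\bar u\|\le2/\sqrt N$. For deterministic $|a_i|\le1$ with $\sum_ia_i^2\le d$, Bernstein's inequality on a net of the sphere gives
$$\Big\|\sum_ia_iu_iv_i^\top\Big\|+\Big\|\sum_ia_i(v_iv_i^\top-I/d)\Big\|\le C\tag{2}$$
with probability at least $1-e^{-d}$, as in [1, Lemma B.3].

### A.1 Proof of Proposition 4.2

Let $\tilde A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and $R(\delta)=(\tilde A-\mathrm i\delta)^{-1}$. This matrix is complex symmetric, has norm at most $1/\delta$, and has upper right block $R_{12}=A(A^\top A+\delta^2)^{-1}$. Hence
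$$h(A)=\frac2\pi\int_0^\infty R_{12}\big(\sqrt{1+s^2}\big)\,ds.\tag{3}$$
As observed in [1], this makes $h$ 1-Lipschitz in operator norm. W.h.p., centering changes $A$ by $\|\bar u\|\,\|\sum_i\theta_iv_i\|\lesssim\|\theta\|/\sqrt N\le d^{-1/2}$. It therefore suffices to treat the uncentered matrix.

For $S\subset[N]$ with $|S|\le2$, define $A_S$ and $R_S$ by omitting the items in $S$. At most $d/4$ coefficients exceed $1$ in absolute value, and the remaining terms have a sum of bounded norm by (2). So each $A_S$ has at least $3d/4$ bounded singular values. For $\delta\ge1$ it follows that
$$y_S:=\frac\delta d\operatorname{Tr}(A_S^\top A_S+\delta^2)^{-1}\in[c_0/\delta,\,1/\delta].$$
Both diagonal blocks of $R_S$ have normalized trace $\mathrm iy_S$.

Write $\tilde A=\sum_i\theta_i\Phi_iP\Phi_i^\top$, where $\Phi_i=\begin{pmatrix}u_i&0\\0&v_i\end{pmatrix}$ and $P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Put $\epsilon=\sqrt{\log d/d}$, and choose $s_0=\operatorname{poly}(d)$ with $s_0\ge d(1+4\|\theta\|_1)$. By the Hanson–Wright inequality [15], w.h.p.
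$$\Phi_j^\top R_S\Phi_i=\mathrm iy_S\mathbf 1_{i=j}I_2+O(\epsilon/\delta)\qquad(i,j\in S).\tag{4}$$
A union bound over a polynomial grid makes this simultaneous in $S$ and $1\le\delta\le2s_0$, since resolvents are 1-Lipschitz in $\delta\ge1$.

The resolvent identity gives
$$R\Phi_i=R_{\{i\}}\Phi_iT_i,\qquad T_i=(I+\theta_iP\Phi_i^\top R_{\{i\}}\Phi_i)^{-1}.$$
Write $y=y_{\{i\}}$. The matrix $I+\mathrm i\theta_iyP$ is $\sqrt{1+\theta_i^2y^2}$ times a unitary matrix. By (4), it differs from $T_i^{-1}$ by $O(\epsilon|\theta_i|y)$. Thus, however large $\theta_i$ is,
$$T_i=(I+\mathrm i\theta_iyP)^{-1}+O(\epsilon),\qquad\|T_i\|\le2.$$
The upper right entry of $\Phi_i^\top R\Phi_i$ is therefore
$$u_i^\top R_{12}v_i=\frac{\theta_i}{y^{-2}+\theta_i^2}+O(\epsilon/\delta).$$
The main term is between $c_0^2$ and $1$ times $\theta_i/(\delta^2+\theta_i^2)$.

For $j\ne i$, remove item $j$ from $R_{\{i\}}$ in the same way. For some $\|T'\|\le2$ this gives
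$$\Phi_j^\top R\Phi_i=(T')^\top\Phi_j^\top R_{\{i,j\}}\Phi_iT_i=O(\epsilon/\delta).$$
Now integrate in (3). The errors over $s\le s_0$ total $O(\epsilon\log d)$. The range $s>s_0$ contributes $O(1/d)$, both to (3) and to the scalar integral for $h(\theta_i)$. ∎

### A.2 Bounding the net weights

For $\frac12<\rho<1$, direct integration gives
$$\mathbb E\zeta=0,\qquad\mathbb E(U^{-\rho}-n^\rho)_+\lesssim n^{\rho-1},\qquad\mathbb E\min\{U^{-2\rho},n^{2\rho}\}\lesssim n^{2\rho-1}.$$
Hence $n^{\rho-1}\le\mathbb Ew\lesssim n^{\rho-1}$ and $\mathbb Ew^2\lesssim n^{2\rho-1}$. These bounds are immediate for $\rho\in\{\frac12,1\}$.

Put $\theta_i=X_i/\lambda$ and $f_i=(d/i)^\alpha$. Item $i$ occurs Poisson($nf_i$) times, so
$$\frac{f_i}{\log d}\le\mathbb E\theta_i\lesssim\frac{f_i}{\log d},\qquad\operatorname{Var}\theta_i\lesssim\frac{f_i}{(\log d)^2}.\tag{5}$$
Thus $\mathbb E\|\theta\|^2\lesssim d^{2\alpha}$. With $i_0=d(\log d)^{-1/(2\alpha)}$, we also have
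$$\mathbb E\sum_i\min\{1,\theta_i^2\}\le i_0+C\sum_{i>i_0}\frac{f_i+f_i^2}{(\log d)^2}\lesssim i_0=o(d).\tag{6}$$
So $\theta$ is admissible w.h.p. It is independent of the embeddings, and Proposition 4.2 shows that w.h.p. every item with $\theta_i\ge(\log d)^2/\sqrt d$ is recovered.

For $i\le d/\log d$, this condition holds with probability $1-o(1)$, by (5) and Chebyshev's inequality.

For $i\le K$, use $w\ge\zeta$ to get $X_i\ge S_i:=\sum_{b:i_b=i}\zeta_b$. Uniformly in this range, $Bp_i\to\infty$. Hence $S_i/(Bp_i)^\rho$ converges in law to a variable $S$ [13, XVII.5]. For $\rho=1$ we have $S=1$, and for $\rho=\frac12$ it is Gaussian. Otherwise it is centered and $1/\rho$-stable with no positive jumps. In each case $\Pr(S=0)=0$ and $\Pr(S>0)=\rho$ [14, Ch. VIII].

On this scale the recovery threshold is
$$\frac{\lambda(\log d)^2}{\sqrt d\,(Bp_i)^\rho}=\frac{(\log d)^3}{\sqrt d}\Big(\frac id\Big)^{\alpha\rho}\le(\log d)^{3-7\alpha\rho}\to0 .$$
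This proves $r_i\ge\rho-o(1)$. The events $\{\theta_i\ge(\log d)^2/\sqrt d\}$ are independent, so Chebyshev's inequality gives the claim on the count. ∎

## B Proofs for Optimality

This appendix proves Theorem 5.1. Recovery is scale invariant, so we normalize $\|W\|_F^2=d$, replacing $W=0$ by $I$.

### B.1 Auxiliary results

The first lemma is a consequence of classical fluctuation theory.

**Lemma B.1** (logarithmic occupation time). *For every real Lévy process $\Xi$ and all $0<a<b$,*
$$\int_0^\infty\mathbb E\big[e^{-a\Xi(t)_+}-e^{-b\Xi(t)_+}\big]\frac{dt}t\le\log\frac ba .$$

*Proof.* Let $S_j=\Xi(j\epsilon)$ and $T=\min\{j:S_j>0\}$. For $0<s<1$ and $x\ge0$, the Spitzer–Baxter identity [13, XVIII.3] states that
$$\varphi(x):=1-\mathbb E[s^Te^{-xS_T};T<\infty]=\exp\Big(-\sum_{j\ge1}\frac{s^j}j\mathbb E[e^{-xS_j};S_j>0]\Big).$$
The function $\varphi$ is positive and concave, so $\varphi(b)/\varphi(a)\le b/a$. Let $f(t)$ be the expectation in the lemma. Taking logarithms and letting $s\uparrow1$ gives $\sum_jf(j\epsilon)/j\le\log(b/a)$. Since $f$ is continuous and nonnegative, Fatou's lemma applies to these Riemann sums as $\epsilon\downarrow0$. ∎

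**Lemma B.2** (linear response). *Let $u,v\sim\mathcal N(0,I_d/d)$, and let $Z_1,\dots,Z_{k'}\in\mathbb R^{d\times d}$ have $\mathcal N(0,1/d)$ entries, all independent. Let $Y_a=\theta_auv^\top+Z_a$, where $\beta:=\|\theta\|\le1/10$. Let $W$ be any function of $Y$ and independent randomness with $\|W\|_F^2=d$. Put $\chi_a=\langle W,Y_a\rangle/d$. Then for $\ell\ge1$:*

1. *$\operatorname{TV}(Y,Z)\le C\beta^2+e^{-cd}$.*
2. *With probability at least $1-C/\ell-e^{-cd}$,*
$$\|Wv\|\ge1/\ell,\qquad|u^\top Wv-\langle\chi,\theta\rangle|\le\ell(\beta^2+d^{-1/2}).$$

*Proof.* After a rotation of $\mathbb R^{k'}$, assume $\theta=\beta e_1$. Condition on $Y_2,\dots,Y_{k'}$ and the extra randomness. Write $Y=Y_1$ and $\chi=\chi_1$.

For part 1, condition on the norms of $u,v$, and put $b=\beta\|u\|\|v\|$. Then $b\le2\beta$ except with probability $e^{-cd}$. The likelihood ratio has second moment $\mathbb E\exp(db^2\xi\xi')$, where $\xi,\xi'$ are first coordinates of independent uniform unit vectors. Their even moments are bounded by those of $\mathcal N(0,1/d)$. So the second moment is at most $(1-b^4)^{-1/2}$, which proves the claim.

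For part 2, Gaussian conditioning gives
$$u=\sigma^2\beta Yv+\sigma g,\qquad v=\sigma'^2\beta Y^\top u+\sigma'g',\tag{7}$$
where $\sigma^{-2}=1+\beta^2\|v\|^2$ and $\sigma'^{-2}=1+\beta^2\|u\|^2$. Both $g$ and $g'$ are $\mathcal N(0,I/d)$. The first is independent of $(v,Y)$, and the second is independent of $(u,Y)$.

Given $(u,Y)$, the vector $Wv$ is Gaussian with covariance of trace $\sigma'^2$. Therefore
$$\mathbb E\big[e^{-\ell^2\|Wv\|^2}\mid u,Y\big]\le(1+2\ell^2\sigma'^2)^{-1/2},$$
and $\Pr(\|Wv\|<1/\ell)\le C/\ell$.

Now work on $\{\|Y\|\le4\}$, which has probability $1-e^{-cd}$. By (7),
$$\mathbb E[uu^\top\mid Y]\preceq\beta^2Y\,\mathbb E[vv^\top\mid Y]\,Y^\top+I/d,$$
and symmetrically with $u,v$ exchanged. So both conditional second moments have norm at most $2/d$.

Put $M=Y^\top W$. Then $\|M\|_F\le4\sqrt d$, $\operatorname{Tr}M=d\chi$ and $|\chi|\le4$. By (7),
$$u^\top Wv-\beta\chi=\sigma^2\beta(v^\top Mv-\chi)+(\sigma^2-1)\beta\chi+\sigma g^\top Wv.$$
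In $L^1$, the last two terms are $O(\beta^3)$ and $O(d^{-1/2})$. For the first term,
$$|v^\top Mv-g'^\top Mg'|\le\|v-g'\|\,\big(\|Mv\|+\|M^\top g'\|\big).$$
In $L^2$, the first factor is $O(\beta)$ by (7), and the second is $O(1)$. Finally, given $Y$, the form $g'^\top Mg'$ has mean $\chi$ and variance $O(1/d)$. The total error is thus $O(\beta^2+d^{-1/2})$ in $L^1$, and Markov's inequality finishes the proof. ∎

### B.2 Extracting Gaussian noise from frequent items

The weights may be heavy-tailed or degenerate, so we first choose a scale for them. Let
$$\kappa=\lceil k^3d\log d\rceil,\qquad m=\lceil k\kappa\log d\rceil=d^{1+o(1)}.$$

Given a finite family in $\mathbb R^k$, repeat the following for $\kappa$ rounds. Among the remaining vectors, select a basis of their span with maximum volume, and remove it. Break ties by a fixed order on index sets. By Cramer's rule, every vector present in a round is a combination of that round's basis with coefficients in $[-1,1]$. Deleting a vector that is never selected does not change any selection.

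Applied to $X_1,\dots,X_m$, this procedure selects at most $k\kappa$ indices. So some deterministic $j_0\le m$ is selected with probability at most $1/\log d$. Now run it on $J=[m]\setminus\{j_0\}$. Let $D_l$ be the basis matrix of round $l$, and let $D=D_\kappa\in\mathbb R^{k\times k'}$, where $k'=0$ is allowed. By the two properties above and Markov's inequality, w.h.p.
$$\Pr\big(X_{j_0}\in D[-1,1]^{k'}\ \big|\ (X_j)_{j\in J}\big)\ge0.99.\tag{8}$$

**Lemma B.3.** *W.h.p., for all $M\in\mathbb R^{k\times d}$ and $b\in\mathbb R$,*
$$\sum_{j\in J}(X_j^\top Mv_j+b)^2\ge\|D^\top M\|_F^2+\frac\kappa8b^2.\tag{9}$$

*Proof.* Condition on the $X_j$. Complements of slabs in $\mathbb R^{kd}$ have VC dimension $O(kd)$. So, for any fixed set of at most $k\kappa$ indices, the counts $\#\{j:|X_j^\top Mv_j+b|\ge x\}$ have expected maximal deviation $O(\sqrt{kd\cdot k\kappa})=o(\kappa)$ from their means. The maximum here is over $M,b,x$. This is the VC bound of [15, §8.3], whose proof needs only independence.

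Suppose $\|D^\top M\|_F=1$. For each $l$ we have $D=D_lC_l$ with $\|C_l\|\le k$. Hence some index $j$ selected in round $l$ has $\|M^\top X_j\|\ge k^{-3/2}$. For that index, $|X_j^\top Mv_j+b|\ge\frac12(k^3d)^{-1/2}$ with probability at least $\frac12$. By the uniform bound, at least $\kappa/4$ selected indices satisfy this inequality. The sum in (9) is then at least $\kappa/(16k^3d)\ge2$. By homogeneity, it is at least $2\|D^\top M\|_F^2$ for all $M,b$.

By symmetry of $v_j$, every index satisfies $|X_j^\top Mv_j+b|\ge|b|$ with probability at least $\frac12$. The uniform bound on any $\kappa$ indices shows that the sum is also at least $\kappa b^2/4$. Average the two bounds. ∎

From now on we condition on $(X_j,v_j)_{j\in J}$ satisfying (8) and (9). The excluded event has probability $o(1)$, and contributes $o(\log d)$ to the sum in part 1.

**The noise.** The matrix $\sum_{j\in J}u_j(X_j\otimes v_j,1)^\top$ has independent Gaussian rows. By (9), their covariance dominates $d^{-1}\operatorname{diag}(DD^\top\otimes I,\kappa/8)$. On an enlarged probability space we may therefore write
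$$\sum_{j\in J}X_{j,s}u_jv_j^\top=\sum_{a\le k'}D_{sa}Z_a+T_s,\qquad\sum_{j\in J}u_j=z+T_0 .\tag{10}$$
Here the $Z_a$ are as in Lemma B.2, and $z\sim\mathcal N(0,\frac\kappa{8d}I)$. The variables $Z$, $z$ and $T=(T_0,\dots,T_k)$ are independent of each other and of all items outside $J$.

**The weights of rarer items.** For $i\notin J$, put $t_i=(m/i)^\alpha$ and $\theta_i=D^+X_i$, where $D^+$ is the pseudoinverse. Then $\theta_i\overset d=\theta(t_i)$ for the Lévy process $\theta(t)=D^+X(tp_m)$. We claim that
$$\Pr\big(X(tp_m)\notin\operatorname{range}D\big)\le t,\qquad\mathbb E\min\{1,\|\theta(t)\|^2\}\le Ck^2t.\tag{11}$$

Write $\mathbb Ee^{\mathrm i\langle\xi,\theta(t)\rangle}=e^{-t\psi(\xi)}$. For $\|\xi\|\le1/(4\sqrt k)$, (8) gives $|e^{-t_{j_0}\psi(\xi)}-1|\le0.27$. Since $\psi$ is continuous, $\psi(0)=0$ and $t_{j_0}\ge1$, we get $|\psi|\le1$ on this ball. Hence $\mathbb E[1-\cos\langle\xi,\theta(t)\rangle]\le t$ there. Applying $\min\{1,x^2\}\lesssim\int_0^1(1-\cos sx)\,ds$ to each coordinate proves the second bound.

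The same argument gives $\mathbb E[1-\cos\langle\xi,X(tp_m)\rangle]\le t$ for every $\xi\perp\operatorname{range}D$. Average over Gaussian $\xi$ in that subspace and let the variance tend to infinity. This proves the first bound.

**The observation of one item.** Fix $i>m$, and define
$$Y_a=\theta_{i,a}u_iv_i^\top+Z_a,\qquad Y_a'=Y_a-\theta_{i,a}\bar uv_i^\top,\qquad y=u_i+z .$$
Let $\mathcal S_i$ consist of $T$ and the data of all items outside $J\cup\{i\}$. By (10), $\bar u$ is a function of $(y,\mathcal S_i)$. When $X_i\in\operatorname{range}D$, each $G_0^{(s)}$ equals $\sum_aD_{sa}Y_a'$ plus a function of $(y,\mathcal S_i)$. On that event, for a fixed measurable $F_i$,
$$W=F_i(Y',y,\mathcal S_i).\tag{12}$$

### B.3 Counting recovered items

Define $\tau$ by $\Pr(\mathcal N(0,1)>\tau)=d(\log d)^2/N$, so that $\tau\asymp\sqrt{\log d}$. The ε-net theorem [19] says that $C(d/\epsilon)\log(1/\epsilon)$ samples w.h.p. meet every half-space of measure $\epsilon$. Apply it to each half of the vocabulary. Then w.h.p., for every unit vector $x$, at least two indices $j$ satisfy $u_j^\top x>\tau/\sqrt d$. On this event, recovery of any item $i$ implies
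$$\mathcal A_i:\qquad u_i^\top Wv_i>\tau\|Wv_i\|/\sqrt d .$$

Let $i>m$. Suppose $X_i\in\operatorname{range}D$, $\|\theta_i\|\le d^{-1/2}$ and $\|v_i\|\le2$. Given $(X_i,v_i,Y,y,\mathcal S_i)$, the vector $Wv_i$ is determined, and $u_i$ is Gaussian with covariance $\sigma^2I/d$, where
$$\sigma^{-2}=1+\|\theta_i\|^2\|v_i\|^2+8/\kappa .$$
Given only $(X_i,v_i)$, its conditional mean has law $\mathcal N(0,(1-\sigma^2)I/d)$, and $1-\sigma^2\le5/d$. So the mean has norm $O(d^{-1/2})$ except with probability $e^{-cd}$. In this case $\mathcal A_i$ has probability at most
$$\Pr(\mathcal N(0,1)>\tau-C)+e^{-cd}=d^{1+o(1)}/N.$$

Bounding the remaining cases by (11), we obtain
$$\sum_i\Pr(\mathcal A_i)\le d^{1+o(1)}+\sum_{i>m}\min\{1,Ck^2d\,t_i\}\le d^{1+\frac1\alpha+o(1)} .$$
Markov's inequality proves part 2.

In part 3, $\theta$ is a subordinator, and (8) gives $\mathbb Ee^{-\theta(t)}\ge(0.99/e)^{t/t_{j_0}}\ge1-2t$. Thus $\Pr(\theta_i>d^{-1/2})\lesssim\sqrt d\,t_i$, and the sum above improves to $d^{1+1/(2\alpha)+o(1)}$. ∎

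### B.4 Putting things together

It remains to prove part 1. Set $\ell=\tau^{1/3}\to\infty$ and $\Gamma=\ell^2k^2$. Items $d<i\le m\Gamma$ contribute $o(\log d)$. So let $i>m\Gamma$, which implies $t_i\le1/\Gamma$. All $o(1)$ terms below are uniform in $i$.

By (11), with probability $1-o(1)$,
$$X_i\in\operatorname{range}D,\qquad\|\theta_i\|^2\le\ell k^2t_i\le1/\ell.\tag{13}$$

**Removing the centering.** Fix $\theta_i$ satisfying (13). By the chain rule, the Kullback–Leibler divergence from the law of $(u_i,v_i,\mathcal S_i,y,Y')$ to that of $(u_i,v_i,\mathcal S_i,z,Y)$ is
$$\frac{4d}\kappa+\frac{d\|\theta_i\|^2}{2N}=o(1).$$
Under the second law, (12) is a rule of the kind in Lemma B.2. By Pinsker's inequality, the conclusions of that lemma transfer with an additional error $o(1)$.

Let $\chi^{(i)}_a=\langle W,Y'_a\rangle/d$. By (13) and part 2 of the lemma, outside an event of probability $o(1)$, $\mathcal A_i$ implies
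$$\langle\chi^{(i)},\theta_i\rangle+\Gamma t_i\ge(\ell^2-\ell)d^{-1/2}\ge3d^{-1/2}.\tag{14}$$

**One process for all items.** By part 1 of the lemma, the law of $(\chi^{(i)},\theta_i)$ is within $o(1)$ in total variation of a product measure. It is therefore within $o(1)$ of the product of its own marginals. In the probability of (14), we may thus replace $\theta_i$ by $\theta'(t_i)$, where $\theta'$ is a copy of the process $\theta$ independent of everything else.

Define $\chi_a=\langle W,Z_a\rangle/d$, which does not depend on $i$. Since $\|W\|_F=\sqrt d$, w.h.p.
$$\|\chi\|\le2\sqrt k,\qquad\|\chi^{(i)}-\chi\|\lesssim\|\theta_i\|/\sqrt d=o(d^{-1/2}).$$
Given $\chi$, the process $\Xi(t)=\langle\chi,\theta'(t)\rangle+\Gamma t$ is a real Lévy process. Since $\|\theta'(t_i)\|\le1$ w.h.p.,
$$\Pr(\mathcal A_i)\le\Pr\big(\Xi(t_i)\ge2d^{-1/2}\big)+o(1).$$

**Summing over items.** Let $t\in[t_{i+1},t_i]$, so that $t_i-t\le\alpha/(m\Gamma^2)$. By (11),
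$$\Pr\big(|\Xi(t_i)-\Xi(t)|>d^{-1/2}\big)\le Ck^3d\,(t_i-t)+o(1)=o(1).$$
Also $\Xi(t)\le3\sqrt k$ with probability $1-o(1)$, because $t\le1/\Gamma$. Since $\int_{t_{i+1}}^{t_i}dt/t=(1+o(1))\alpha/i$ and $\log N=O(\log d)$, we obtain
$$\sum_{i>m\Gamma}\frac{\Pr(\mathcal A_i)}i\le\frac{1+o(1)}\alpha\int_0^\infty\Pr\big(d^{-1/2}\le\Xi(t)\le3\sqrt k\big)\frac{dt}t+o(\log d).$$

Apply Lemma B.1, conditionally on $\chi$, with $a=1/(\ell\sqrt k)$ and $b=\ell\sqrt d$. On $[d^{-1/2},3\sqrt k]$ we have $e^{-ax}-e^{-bx}\ge1-o(1)$. The integral is therefore at most
$$(1+o(1))\log\big(\ell^2\sqrt{kd}\big)=\big(\tfrac12+o(1)\big)\log d .$$
Since $r_i\le\Pr(\mathcal A_i)+o(1)$, part 1 follows. ∎

## C Proof of Theorem 5.3

### C.1 A relative perturbation bound

**Lemma C.1.** *Suppose $\|A\|\le\operatorname{poly}(d)$ and $\|\Delta x\|\le\gamma(\|Ax\|+\|x\|)$ for all $x$, where $\gamma\le\frac12$. Then $\|h(A+\Delta)-h(A)\|\lesssim\gamma\log d$.*

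*Proof.* The hypothesis also holds with $A+\Delta$ and $2\gamma$ in place of $A$ and $\gamma$. Let $R,R'$ be the resolvents of the two dilations at $\delta\ge1$, and put $E=\begin{pmatrix}0&\Delta\\0&0\end{pmatrix}$. Then $\|ER\|\lesssim\gamma(\|\tilde AR\|+\|R\|)\le2\gamma$, and likewise $\|ER'\|\lesssim\gamma$.

We have $R-R'=R'(E+E^\top)R$, and $R'$ is symmetric. Hence
$$\|R-R'\|\lesssim\min\{\gamma/\delta,\ \|\Delta\|/\delta^2\}.$$
Integrate in (3), using $\|\Delta\|\le\gamma\operatorname{poly}(d)$. ∎

### C.2 The gradient after the first step

All statements below hold w.h.p. Put $\theta_i=X_i/\lambda$. Then $\mathbb E\theta_i^2=Bp_i/\lambda^2\le f_i/(\log d)^2$, so $\theta$ is admissible as in (6).

Every nonzero $X_i$ is an integer, so $|\theta_i|\ge1/\lambda$. Admissibility then allows at most $\lambda^2d\le d^2$ nonzero weights. By Proposition 4.2, all off-diagonal logits of $W_1$ are $o(1)$. When $X_i\ne0$, the diagonal logit has the sign of $X_i$ and size at least $c(\log d)^2$.

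If $X_i>0$, it follows that $\|u_i-\hat u_i\|=d^{-\omega(1)}$. If $X_i<0$, we claim that
$$\hat u_i=W_1v_i/d+e_i,\qquad\|e_i\|\lesssim\sqrt{\log d/N}.\tag{15}$$

Put $g_j=\sqrt d\,u_j$ and $z=W_1v_i/\sqrt d$, so that $\|z\|\le2(\log d)^{-2}$. All logits $g_j^\top z$ are at most $1$. With $\phi(x)=e^{\min\{x,1\}}$, we therefore have
$$\sqrt d\,\hat u_i=\frac{N^{-1}\sum_jg_j\phi(g_j^\top z)}{N^{-1}\sum_j\phi(g_j^\top z)}.$$
The function $\phi$ is bounded and Lipschitz. By subgaussian concentration on a $1/N$-net of the unit ball, numerator and denominator are within $C\sqrt{d\log d/N}$ of their means, uniformly over $\|z\|\le1$. Uniformity allows $z$ to depend on the embeddings.

By Gaussian integration by parts, the two means are $z\,\mathbb E\phi'(g^\top z)$ and $\mathbb E\phi(g^\top z)\ge\frac12$. Finally, $\mathbb E(\phi-\phi')(g^\top z)=e\Pr(g^\top z>1)=d^{-\omega(1)}$. This proves (15).

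### C.3 The corrected update

Write $\theta_i^-=\max\{-\theta_i,0\}$ and $A=\sum_i|\theta_i|u_iv_i^\top$. By Section C.2,
$$\lambda^{-1}\big(G_0-2G(W_1)+\mu W_1\big)=A+\Delta,$$
where
$$\Delta=-\frac2dW_1\Big(\sum_i\theta_i^-v_iv_i^\top-\frac{\mu d}{2\lambda}I\Big)-2\sum_{i:X_i<0}\theta_i^-e_iv_i^\top+\Delta_0.\tag{16}$$
The term $\Delta_0$ collects the centering and the fitted items, and $\|\Delta_0\|\lesssim d^{-1/2}$.

Let $H=\{i:|\theta_i|>1\}$. Since $|H|\le d/4$, the matrices with columns $(u_i)_{i\in H}$ and $(v_i)_{i\in H}$ have all singular values in $[\frac14,2]$. By (2), the part of $A$ outside $H$ has bounded norm, as does $\sum_{i\notin H}\theta_i^2v_iv_i^\top$. Hence for every $x$,
$$\Big(\sum_i\theta_i^2(v_i^\top x)^2\Big)^{1/2}\lesssim\|Ax\|+\|x\|.\tag{17}$$

Consider the bracket in (16). By (17), its terms with $i\in H$ map $x$ to a vector of norm $O(\|Ax\|+\|x\|)$. By (2), the sum over $i\notin H$ is within $O(1)$ of $(d^{-1}\sum_{i\notin H}\theta_i^-)I$. This scalar has variance $o(1)$ by (6). Its mean is exactly $\mu d/(2\lambda)$, by symmetry of the $X_i$. Since $\|W_1\|/d\le d^{-1/2}$, the first term of (16) maps $x$ to a vector of norm $O(d^{-1/2})(\|Ax\|+\|x\|)$.

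The second term obeys the same bound, by Cauchy–Schwarz and (17), because $\sum_{i:X_i<0}\|e_i\|^2\lesssim d^2\log d/N\le1/d$.

Lemma C.1 now gives $\|W_2-\eta h(A)\|\lesssim\eta\log d/\sqrt d=o(1)$. Apply Proposition 4.2 to the coefficients $|\theta_i|$. Every item with $X_i\ne0$ has diagonal logit at least $c(\log d)^2$ under $W_2$, and all other logits are $o(1)$. This proves the recovery claim.

Finally, Fourier inversion gives
$$\Pr(X_i=0)=\frac1{2\pi}\int_{-\pi}^\pi e^{-Bp_i(1-\cos s)}\,ds\lesssim(Bp_i)^{-1/2}.$$
This is $o(1)$ uniformly over $i\le B^{1/\alpha}(\log d)^{-2}$.

Items with $X_i\neq0$ have loss $d^{-\omega(1)}$, and the others have loss $\log N+o(1)$. For $1<\alpha\le2$,
$$\mathbb E\sum_ip_i\mathbf 1_{X_i=0}\lesssim B^{-1/2}\sum_{i\le B^{1/\alpha}}i^{-\alpha/2}+\sum_{i>B^{1/\alpha}}i^{-\alpha}\lesssim B^{\frac1\alpha-1}\log d .$$
Markov's inequality gives $L(W_2)=\widetilde O(B^{1/\alpha-1})$ w.h.p. ∎
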